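# Annealing Past the BPQM Threshold Strictly Outperforms DQI+BPQM on Random Regular max-$k$-LINSAT with $k\ge3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoded quantum interferometry (DQI), with belief propagation with quantum messages (BPQM) as its decoder, satisfies a fraction $s_\star$ of the constraints of a random $D$-regular max-$k$-LINSAT instance. Mandal, Piveteau, Renes and Pfister found numerically that simulated annealing reaches almost the same fraction, and conjectured that the two agree asymptotically. We disprove this for every prime alphabet size, all $3\le k<D$, and every set of satisfying values for which $s_\star<1$. Our result covers heat-bath updates and Metropolis updates with uniform proposals.

Let $\beta_\star$ be the inverse temperature corresponding to $s_\star$. Every sufficiently slow schedule that ends at a fixed $\beta_f>\beta_\star$ exceeds $s_\star$ by an explicit positive constant, up to an arbitrarily small error. A number of sweeps independent of the instance size suffices, and the bound persists for all slower schedules. For a typical constraint matrix, the failure probability is exponentially small. For max-$k$-XORSAT with fixed $k$, the gain remains a constant fraction of $s_\star-\frac12$ as $D\to\infty$. The proof needs no mixing estimate beyond $\beta_\star$: a Clausius inequality converts the entropy cost of local equilibrium into satisfied constraints.

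## 1 Introduction

DQI reduces the optimization of sparse linear constraints over $\mathbb F_q$ to the decoding of an LDPC code [2]. The more noise the decoder tolerates, the more constraints the output satisfies. Because the noise is coherent, quantum decoders can do better than classical ones [4]. BPQM is the optimal such decoder on a tree [3].

Mandal, Piveteau, Renes and Pfister [1] proved that a decoder built from BPQM has vanishing block error on random regular LDPC codes throughout its density-evolution success region. This fixes the satisfaction ratio $s_\star$ of DQI+BPQM. They compared $s_\star$ with simulated annealing for $q\in\{2,3,5,7,11\}$ and found differences of at most $0.015$, of both signs. They attributed the differences to numerical and finite-size effects, conjectured asymptotic equality, and asked for a rigorous analysis of annealing [1, Appendix F].

The ratio $s_\star$ corresponds to an inverse temperature $\beta_\star$, at which the dynamics is expected to become glassy. Practical schedules continue well beyond this point. The state is then not expected to follow the Gibbs distribution, and no description of its law is available. A few greedy moves would improve an equilibrium sample at $\beta_\star$, but this says nothing about annealing itself. Annealing keeps accepting unfavourable moves for an arbitrarily long time, and its satisfaction ratio need not be monotone.

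In this paper, we bound the satisfaction ratio in this regime without identifying the law of the state. Slow cooling keeps each variable in equilibrium with its neighbours at most times. This forces the law to be far, in relative entropy, from equilibrium at $\beta_\star$. The dynamics can create that relative entropy only by satisfying more constraints.

**Related work on annealing and the BPQM threshold.** Jordan, Nguyen and Zhou [5] used channel duality [6] to identify the BPQM threshold with the tree reconstruction threshold. Mézard and Montanari [7] had related the latter to the dynamical glass transition. Augustino et al. [8] rule out an exponential advantage for DQI with local quantum decoders, while Zhou et al. [19] study DQI inside the shattered phase.

Montanari and Semerjian [9] bound equilibrium relaxation times using point-to-set correlations. Sampling up to reconstruction has been proved for random $k$-SAT with large $k$ [10] and studied for colourings [11]. Section 4 is an equilibrium statement of this general kind, which we prove in the form that our argument needs. Our main result concerns what happens after the threshold. There, a further gain is suggested by the non-rigorous state-following method of Krzakala and Zdeborová [12]. Sellke [13] determined the energy reached by low-temperature Langevin dynamics in pure spherical models.

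Several of our tools have earlier sources. The use of free-energy dissipation to obtain local equilibrium goes back to Holley [14], and Liu et al. [15] developed it for slowly mixing chains. We also use Yau's relative entropy method [16], time reversal as in Crooks [17], and Marton's method of deriving tail bounds by conditioning [18].

**Contributions.** Fix a prime $q$, degrees $3\le k<D$ and a final inverse temperature $\beta_f<\infty$. The following statements hold for the single-site update rules of Definition 3.

- If $\beta_f>\beta_\star$, every sufficiently slow schedule reaches ratio at least $s_\star+\Delta(\beta_f)-\varepsilon$ (Theorem 12). The constant $\Delta(\beta_f)>0$ is an explicit one-dimensional integral. The required slowness does not depend on the instance size, and there is no upper limit on the running time.
- If $\beta_f\le\beta_\star$, slow annealing reaches the equilibrium ratio at $\beta_f$. Thus slow annealing beats DQI+BPQM exactly when it is cooled past $\beta_\star$.
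- We give a closed-form lower bound on $\Delta$ (Corollary 13). The case $\beta_\star<\infty$ includes every ensemble with one satisfying value per constraint. For $q=2$ and fixed $k$, the relative gain stays bounded away from zero as $D\to\infty$ (Corollary 14).

Beyond $\beta_\star$ we obtain a lower bound only, and we do not determine the exact ratio of annealing. The comparison is with DQI+BPQM as defined in [1], without classical post-processing.

**Organization.** Section 2 defines the ensemble, the threshold and the algorithm. Section 3 derives the entropy balance of a run. Section 4 treats the BPQM success region, and Section 5 proves the main theorem. Appendix A contains a standard random-graph estimate, and Appendix B compares our bound with the data of [1].

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural. We write $\nu(f)$ for the mean of $f$ under $\nu$, $\mathrm{KL}$ for relative entropy, and $\mathsf u$ for the uniform distribution on $\mathbb F_q$. We use Pinsker's inequality $\|\nu-\mu\|_1\le\sqrt{2\,\mathrm{KL}(\nu\|\mu)}$ and the standard bounds
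$$
\mathrm{KL}(\nu\|\mu)\ge\nu(f)-\log\mu(e^f),\qquad
\nu(\mathcal A)\le\frac{\mathrm{KL}(\nu\|\mu)+\log2}{\log(1/\mu(\mathcal A))}.\tag{1}
$$
Suppose that $\mu$ is a product measure and that each coordinate lies in at most $k$ of the sets $S_i$. Then the marginals satisfy Shearer's inequality
$$
\sum_i\mathrm{KL}(\nu_{S_i}\|\mu_{S_i})\le k\,\mathrm{KL}(\nu\|\mu).\tag{2}
$$
To see this, expand both sides by the chain rule and note that conditioning on more coordinates increases each term.

### 2.2 Regular max-$k$-LINSAT

Fix a prime $q$, integers $3\le k<D$, and a set $\mathcal F\subset\mathbb F_q$ of size $r$ with $0<r<q$. An instance has $n$ variables of degree $D$ and $N=nD/k$ constraints of degree $k$. Its bipartite graph is drawn either by a uniform matching of sockets or from Gallager's ensemble. Each edge has an independent uniform nonzero coefficient. Adding the coefficients of parallel edges gives a matrix $B\in\mathbb F_q^{N\times n}$, with columns $b_i$.

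The right-hand side $v\in\mathbb F_q^N$ is uniform. An assignment $x$ has *residual* $e=Bx-v$ and satisfies
$$
H(e)=|\{a:e_a\in\mathcal F\}|
$$
constraints. The letters $i,j$ denote variables, $a,b$ denote constraints, and $\partial$ denotes neighbourhoods.

The abbreviation w.h.p. refers to the labelled graph as $n\to\infty$. A term $o(1)$ depends only on this graph and on fixed parameters, and tends to zero in probability. In particular, it never depends on the annealing schedule.

**Lemma 1.** *Both ensembles have the following properties.*

1. *For every fixed radius, all but $o(n)$ neighbourhoods are trees. The empirical law of the labelled neighbourhoods converges in probability to that of the regular tree with independent uniform coefficients.*
2. *For every $\theta>0$ there is $\rho(\theta)>0$ such that the following holds w.h.p. Every subgraph with $U\le\rho(\theta)n$ vertices can be made a forest by deleting at most $\theta U+o(n)$ edges.*

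The proof is in Appendix A.

### 2.3 The BPQM threshold

For $\beta\ge0$, define
$$
z(\beta)=re^\beta+q-r,\qquad
\pi_\beta(y)=\frac{e^{\beta\mathbf 1\{y\in\mathcal F\}}}{z(\beta)},\qquad
s(\beta)=\pi_\beta(\mathcal F),\qquad
\mu_\beta=\pi_\beta^{\otimes N}.
$$
The function $s=(\log z)'$ is increasing and $\frac14$-Lipschitz.

A symmetric pure-state channel is described by its normalized eigen list, which is a probability vector on $\mathbb F_q$. DQI with target ratio $s(\beta)$ must decode the channel $W_\beta$ with list $\pi_\beta$, up to a relabelling of the input [1, Appendix E]. The BPQM node operations act on lists as follows [1, Section 3].

- A bit node maps $\lambda,\lambda'$ to the convolution $\lambda*\lambda'$.
- A check node draws a herald $m$ with probability $\sum_y\lambda(m+y)\lambda'(y)$. It outputs the list proportional to $y\mapsto\lambda(m+y)\lambda'(y)$.
- A multiplication node with coefficient $c\ne0$ maps $\lambda$ to $y\mapsto\lambda(cy)$.

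Density evolution starts from $\Lambda_0=\pi_\beta$. The list $\Lambda_{\ell+1}$ is the convolution of $\pi_\beta$ with $k-1$ independent check outputs. Each check output combines $D-1$ independent copies of $\Lambda_\ell$, multiplied by independent uniform nonzero coefficients.

The average fidelity $F_\ell$ is the mean modulus of the nontrivial Fourier coefficients of $\Lambda_\ell$. The channel lies in the *BPQM success region* if $F_\ell\to0$. This is equivalent to $\mathbb E\|\Lambda_\ell-\mathsf u\|_1\to0$. It is also equivalent to the vanishing of the optimal symbol error on the depth-$\ell$ tree [1, Section 3]. Put
$$
\beta_\star=\sup\{\beta:W_\beta\text{ lies in the success region}\},\qquad s_\star=s(\beta_\star),
$$
with $s(\infty)=1$. Then $s_\star$ is the DQI+BPQM satisfaction ratio of [1].

**Lemma 2.** *We have $\beta_\star>0$, and $W_\beta$ lies in the success region for every $\beta<\beta_\star$.*

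*Proof.* By [1, Section 5],
$$
F_{\ell+1}\le\big((1+(q-1)F_\ell)^{D-1}-1\big)^{k-1}.
$$
Since $k\ge3$, this forces $F_\ell\to0$ when $F_0$ is small, which holds for small $\beta$.

Now let $\alpha<\beta$. Then $\pi_\alpha-\mathsf u=c(\pi_\beta-\mathsf u)$ for some $c\in[0,1)$. Hence $\pi_\alpha=\pi_\beta*\lambda$, where $\lambda$ is a mixture of $\mathsf u$ and the point mass at zero. By the bit-node rule, $W_\beta$ is obtained from $W_\alpha$ by an isometry followed by discarding a subsystem. The optimal tree error for $W_\alpha$ is therefore at most that for $W_\beta$. ∎

### 2.4 Simulated annealing

Changing variable $i$ moves the residual along its *$i$-line* $\{e+xb_i:x\in\mathbb F_q\}$. Let $E_i$ be the Markov kernel that resamples $e$ on this line with probability proportional to $e^{\beta H}$.

**Definition 3 (Annealing run).** Fix $\beta_f\in(0,\infty)$ and $c_0>0$. A schedule of *mesh* at most $w$ is a sequence
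$$
0=\beta_0\le\beta_1\le\dots\le\beta_T=\beta_f
$$
with increments at most $w$. The run starts from an assignment independent of $v$. Sweep $t$ updates every variable once, in an order fixed in advance. The update of variable $i$ is a Markov kernel on residuals with three properties:

- it moves only along $i$-lines;
- it preserves $\mu_{\beta_t}$;
- any two of its rows on the same line have total variation distance at most $1-c_0\beta_t$.

Heat-bath updates satisfy the definition. So do Metropolis updates with a proposal uniform on $\mathbb F_q$, because every row gives mass at least $1/q$ to a fixed best point of the line.

Metropolis updates that propose one of the $q-1$ *other* values also qualify when $q\ge3$, because any two rows share a third point. They qualify when $q=2$ and $D$ is odd, because the two rows then overlap by at least $1-e^{-\beta_t}$. The binary rule that always proposes a flip is not covered for even $D$.

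Since $v$ is uniform, the initial residual has law $\mu_0$. We may therefore study the residuals alone, for which every equilibrium measure $\mu_\beta$ is a product measure. From now on, constants $C$ may depend on $q,\mathcal F,k,D,\beta_f$ and $c_0$.

## 3 Entropy Balance Along an Annealing Run

This section relates changes in relative entropy to the satisfaction ratio, and shows that a slow run is locally in equilibrium at most times. To obtain tail bounds later, we allow the run to be conditioned on an event that is not too unlikely.

Fix $B$, and let $\mathbb P$ be the law of the path of residuals. Let $\mathcal E$ be an event with $\mathbb P(\mathcal E)\ge e^{-\gamma N}$, where $\gamma\le1$. Put $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$, so that $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\gamma N$. Let $\nu_t$ be the law of the residual after sweep $t$ under $\mathbb Q$, and set
$$
h_t=\frac{\nu_t(H)}N,\qquad K_t(\beta)=\frac{\mathrm{KL}(\nu_t\|\mu_\beta)}N,\qquad\delta_t=K_t(\beta_t).
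$$
The definitions give
$$
K_t(\beta)-K_t(\alpha)=\log z(\beta)-\log z(\alpha)-(\beta-\alpha)h_t.\tag{3}
$$
Applying (2) to single coordinates, followed by Pinsker's inequality and convexity, gives
$$
2(h_t-s(\beta))^2\le K_t(\beta).\tag{4}
$$

**Lemma 4 (Entropy balance).** *There are numbers $\gamma_t,\sigma_t\ge0$, with $\gamma_0=\delta_0$ and $\sum_{t\ge0}\gamma_t\le\gamma$, such that for $t\ge1$,*
$$
K_t(\beta_t)-K_{t-1}(\beta_t)=\gamma_t-\sigma_t.\tag{5}
$$
*Consequently,*
$$
\delta_t-\delta_{t-1}\le(\beta_t-\beta_{t-1})\big(s(\beta_t)-h_{t-1}\big)+\gamma_t-\sigma_t,\tag{6}
$$
*and $\sum_{t\ge1}\sigma_t\le\beta_f+1$.*

*Proof.* Consider one update in sweep $t$, with kernel $P$, and write $\mu=\mu_{\beta_t}$. Define its time reversal by $\mu(e)P(e,e')=\mu(e')P^*(e',e)$. Under $\mathbb Q$, let $J$ be the joint law of the residuals before and after the update, with marginals $\nu$ and $\nu'$. Put
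$$
\epsilon=\mathrm{KL}\big(J\,\|\,\nu(e)P(e,e')\big),\qquad
\epsilon'=\mathrm{KL}\big(J\,\|\,\nu'(e')P^*(e',e)\big).
$$
Expanding $\mathrm{KL}(J\|\mu(e)P(e,e'))$ by the chain rule in both orders gives
$$
\mathrm{KL}(\nu\|\mu)+\epsilon=\mathrm{KL}(\nu'\|\mu)+\epsilon'.
$$
Let $N\gamma_t$ and $N\sigma_t$ be the sums of $\epsilon$ and $\epsilon'$ over sweep $t$. This proves (5).

The chain rule for $\mathrm{KL}(\mathbb Q\|\mathbb P)$ has initial term $N\delta_0$ and one term for each update, conditioned on the whole past. By convexity, that term is at least $\epsilon$. Hence $\sum_t\gamma_t\le\gamma$.

Equation (6) follows from (3), (5) and the convexity of $\log z$. Summing (6) and using $\delta_T\ge0$ bounds $\sum_t\sigma_t$. ∎

**Lemma 5 (Local equilibrium).** *There are numbers $\eta_{t,i}\ge0$ with the following properties. If $\beta_t>0$ and $\varphi$ depends only on the residuals in a set $S\supseteq\partial i$, then*
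$$
|\nu_t(\varphi-E_i\varphi)|\le\frac{4\|\varphi\|_\infty}{c_0\beta_t}\sum_{j\in\partial S}\eta_{t,j},\tag{7}
$$
*where $E_i$ is taken at $\beta_t$. For a schedule of mesh at most $w$, the averages $\eta_t=\frac1n\sum_i\eta_{t,i}$ satisfy*
$$
\sum_{t=1}^{T-1}(\beta_{t+1}-\beta_t)\,\eta_t\le C\sqrt w.\tag{8}
$$

*Proof.* Use the preceding notation for the update of variable $i$, and put $\eta_{t,i}=\sqrt{2\epsilon}+\sqrt{2\epsilon'}$. The laws $\nu$ and $\nu'$ give the same mass to each $i$-line. Thus $\bar\nu=\nu E_i=\nu'E_i$, and this law is invariant under both $P$ and $P^*$.

Pinsker's inequality bounds $\|\nu'-\nu P\|_1$ by $\sqrt{2\epsilon}$ and $\|\nu-\nu'P^*\|_1$ by $\sqrt{2\epsilon'}$. Together with the condition on the rows of $P$, this gives
$$
\|\nu'-\bar\nu\|_1\le\sqrt{2\epsilon}+(1-c_0\beta_t)\|\nu-\bar\nu\|_1,\qquad
\|\nu-\bar\nu\|_1\le\sqrt{2\epsilon'}+\|\nu'-\bar\nu\|_1.
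$$
Both distances are therefore at most $\eta_{t,i}/(c_0\beta_t)$.

The function $\psi=\varphi-E_i\varphi$ depends only on $S$, has mean zero under $\bar\nu$, and is bounded by $2\|\varphi\|_\infty$. Just after the update of $i$, its mean is at most $2\|\varphi\|_\infty\eta_{t,i}/(c_0\beta_t)$ in absolute value. A later update of $j\notin\partial S$ leaves $\psi$ unchanged. A later update of $j\in\partial S$ changes the law by at most $2\eta_{t,j}/(c_0\beta_t)$ in $\ell_1$. This proves (7).

Finally, $\eta_t^2\le4(N/n)(\gamma_t+\sigma_t)$, so $\sum_t\eta_t^2\le C$ by Lemma 4. Since $\sum_t(\beta_{t+1}-\beta_t)^2\le w\beta_f$, Cauchy–Schwarz gives (8). ∎

## 4 Annealing Inside the BPQM Success Region

Here we show that $\delta_t$ stays small while $\beta_t<\beta_\star$. Inserting (4) into (6) does not suffice, because (4) controls $|h_t-s(\beta_t)|$ only by $\sqrt{\delta_t}$. We use the convergence of density evolution to obtain a bound that is linear in $\delta_t$.

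### 4.1 Belief propagation on residuals

For a residual $e$ and $\beta\le\beta_f$, define probability vectors on $\mathbb F_q$ by
$$
\begin{aligned}
M^0_{a\to i}(y)&=\pi_\beta(e_a+y),\\
X^\ell_{i\to a}(x)&\propto\prod_{b\in\partial i\setminus a}M^\ell_{b\to i}(B_{bi}x),\\
M^{\ell+1}_{a\to i}(y)&=\sum_{(x_j)}\pi_\beta\Big(e_a+y+\sum_{j\in\partial a\setminus i}B_{aj}x_j\Big)\prod_{j\in\partial a\setminus i}X^\ell_{j\to a}(x_j).
\end{aligned}
$$
Parallel edges are treated as distinct, each with its own coefficient. The argument $x$ is a change in the value of a variable. Put $d_\ell(i\to a)=\frac12\|X^\ell_{i\to a}-\mathsf u\|_1\in[0,1]$.

The second part of the next lemma is the duality of [5, 6], which we verify directly.

**Lemma 6.** *There is a constant $A\ge2$ such that, for every residual,*
$$
d_{\ell+1}(i\to a)\le A\max_{b\in\partial i\setminus a}\prod_{j\in\partial b\setminus i}d_\ell(j\to b).\tag{9}
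$$
*If $\beta<\beta_\star$, then $\mathbb E\,d_\ell\to0$ on the regular tree with independent uniform coefficients and independent residuals of law $\pi_\beta$.*

*Proof.* Every entry of every $M^\ell$ is at least $e^{-\beta_f}/q$. The normalized product is Lipschitz on such vectors, so
$$
d_\ell(i\to a)\le C\sum_{b\in\partial i\setminus a}\|M^\ell_{b\to i}-\mathsf u\|_1.\tag{10}
$$
The vector $M^{\ell+1}_{b\to i}$ is the convolution of $\pi_\beta(e_b+\cdot)$ with the vectors $y\mapsto X^\ell_{j\to b}(-y/B_{bj})$. Since $\lambda*\lambda'-\mathsf u=(\lambda-\mathsf u)*(\lambda'-\mathsf u)$, its $\ell_1$ distance from $\mathsf u$ is at most $\prod_j2d_\ell(j\to b)$. This proves (9).

Say that a random vector *represents* a random list $\Lambda$ if it has the law of $\Lambda(Y+\cdot)$, where $Y$ has conditional law $\Lambda$. Thus $M^0$ represents $\pi_\beta$. Take independent representatives $\Lambda(Y+\cdot)$ and $\Lambda'(Y'+\cdot)$.

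- Their convolution is $(\Lambda*\Lambda')(Y+Y'+\cdot)$, which represents the bit-node output.
- Their normalized product represents the check-node output. Indeed, $m=Y-Y'$ has the law of the herald. Given $m$, the law of $Y'$ is proportional to $\Lambda(m+\cdot)\Lambda'(\cdot)$.
- Rescaling the argument represents the output of a multiplication node.

The relative coefficients $-B_{bj}/B_{aj}$ are independent and uniform. By induction, $M^\ell$ represents $\Lambda_\ell$. Shifts preserve the distance from $\mathsf u$, so Lemma 2 and (10) complete the proof. ∎

### 4.2 Stability of the uniform messages

The next lemma allows the exceptional messages to be placed adversarially. This is needed because the residuals of a run are not independent.

**Lemma 7.** *There are $u,\rho>0$ such that, for every $\zeta>0$, there is an integer $L$ for which the following holds w.h.p. Let $d_0,d_1,\dots$ be any $[0,1]$-valued functions on the edges that satisfy (9). If $d_0\ge u$ on at most $\rho n$ edges, then the average of $d_L$ is at most $\zeta$.*

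*Proof.* Let $S_\ell(y)$ be the number of edges with $d_\ell\ge y$, and put $g=(k-1)(D-1)$.

*Small values decay.* In (9), each edge has $g$ inputs and is an input to $g$ edges. Since $k-1\ge2$, the value $Ad_{\ell+1}$ is at most the square of the largest $Ad_\ell$ among the inputs. Iterating gives
$$
S_{\ell+p}\big(2^{-2^p}\big)\le g^p\,S_\ell\big(1/(2A)\big).\tag{11}
$$

*Large values need many sources.* Fix $m\ge1$ and $\theta>0$. Let $C_m$ bound the number of vertices and of edges in a ball of radius $2m+1$. Put $S=S_\ell(1/(2A^{m+1}))$. We claim that, if $C_mS\le\rho(\theta)n$, then
$$
S_{\ell+m}\big(1/(2A)\big)\le\big(kD^22^{1-m}+C_m^2\theta\big)S+o(n).\tag{12}
$$

Mark the variables incident to the edges counted by $S$. If $d_{\ell+1}(i\to a)\ge y$, then some $b\in\partial i\setminus a$ has all of its $k-1$ inputs at least $y/A$. Select two of these inputs and repeat. In this way, each edge counted on the left of (12) receives a non-backtracking binary *witness* of depth $m$, whose $2^m$ leaves are marked. By Lemma 1(1), all but $o(n)$ of the witnesses are subtrees of the graph. Discard the others.

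The union of the witnesses has at most $C_mS$ vertices. By Lemma 1(2), deleting at most $\theta C_mS+o(n)$ edges makes it a forest. This destroys at most $\theta C_m^2S+o(n)$ witnesses. Choose a root in each component of the forest.

Consider a surviving witness, with top constraint $b$ and selected variables $j,j'$. At least one of these variables, say $j$, is a child of $b$ in the forest. The part of the witness behind $j$ then consists of descendants of $j$. Hence $j$ has at least $2^{m-1}$ marked descendants at distance exactly $2(m-1)$. A marked vertex has at most one ancestor at that distance, so there are at most $2^{1-m}S$ such variables $j$. Each serves at most $kD^2$ witnesses. This proves (12).

*Iteration.* Choose $p$ and $m$ so that
$$
u:=2^{-2^p}\le\frac1{2A^{m+1}},\qquad g^pkD^22^{1-m}\le\frac14.
$$
This is possible for large $p$, because the first condition permits $m$ of order $2^p$. Next choose $\theta$ with $g^pC_m^2\theta\le\frac14$, and put $\rho=\rho(\theta)/C_m$. Whenever $S_\ell(u)\le\rho n$, inequalities (11) and (12) give
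$$
S_{\ell+m+p}(u)\le\tfrac12S_\ell(u)+o(n).
$$
After any fixed number $f$ of repetitions, the count is at most $2^{-f}\rho n+o(n)$.

Finally, choose $p'$ with $2^{-2^{p'}}\le\zeta/2$, and then $f$ with $g^{p'}2^{-f}\rho\le\zeta/4$. One more application of (11) proves the lemma with $L=f(m+p)+p'$. ∎

### 4.3 Tracking equilibrium

**Lemma 8.** *Fix $\alpha<\beta_\star$ with $\alpha\le\beta_f$. There is $c_1>0$ such that, for every $\zeta>0$, there is $L_\zeta$ for which the following holds w.h.p. For each $\beta\in[0,\alpha]$ there are a depth $\ell\le L_\zeta$ and a set $\mathcal G_\beta$ of residuals such that $\mu_\beta(\mathcal G_\beta^c)\le e^{-c_1N}$ and the average of $d_\ell$ is at most $\zeta$ on $\mathcal G_\beta$.*

*Proof.* Take $u$ and $\rho$ from Lemma 7. By Lemma 6, each $\beta\le\alpha$ has a depth $\ell_0$ at which the tree expectation of $d_{\ell_0}$ is less than $u\rho/(4D)$. This expectation is continuous in $\beta$. By compactness, finitely many depths suffice, and they do not depend on $\zeta$.

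By Lemma 1(1), the $\mu_\beta$-mean of the edge average of $d_{\ell_0}$ is w.h.p. at most $u\rho/(2D)$, uniformly in $\beta$. Let $\mathcal G_\beta$ be the set where this average is at most $u\rho/D$. One residual affects only boundedly many values of $d_{\ell_0}$. The bounded-differences inequality [20] therefore gives $\mu_\beta(\mathcal G_\beta^c)\le e^{-c_1N}$.

There are $nD$ edges, so on $\mathcal G_\beta$ at most $\rho n$ of them have $d_{\ell_0}\ge u$. Apply Lemma 7 starting from depth $\ell_0$. ∎

**Lemma 9.** *With $\alpha$ and $c_1$ as above, for every $\zeta>0$ there is $C_\zeta$ such that w.h.p.*
$$
|h_t-s(\beta_t)|\le\delta_t/c_1+C\zeta+C_\zeta\eta_t\qquad\text{whenever }\zeta\le\beta_t\le\alpha.
$$

*Proof.* Put $\beta=\beta_t$ and take $\ell$ from Lemma 8. Consider a constraint $a$ whose neighbourhood of radius $2\ell+3$ is a tree. This excludes $o(n)$ constraints. Let $V_a$ be the set of variables within distance $2\ell+1$ of $a$. Let $g_a(e)$ be the probability that $a$ is satisfied under $\mu_\beta$, conditioned on the coset $e+\operatorname{span}\{b_i:i\in V_a\}$.

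Belief propagation is exact on a tree. Hence the conditional law of the change $y$ in $e_a$ is proportional to $\pi_\beta(e_a+y)R(y)$. Here $R$ is the law of $\sum_{i\in\partial a}B_{ai}x_i$ for independent $x_i\sim X^\ell_{i\to a}$. If $R=\mathsf u$, then $g_a=s(\beta)$. Convolution does not increase the distance from $\mathsf u$, so
$$
|g_a(e)-s(\beta)|\le C\,d_\ell(i\to a)\qquad\text{for every }i\in\partial a.
$$
By Lemma 8 and (1), the average of $\nu_t(|g_a-s(\beta)|)$ over $a$ is at most
$$
C\zeta+\nu_t(\mathcal G_\beta^c)\le C\zeta+\delta_t/c_1+o(1).
$$

It remains to compare $g_a$ with $\mathbf 1\{e_a\in\mathcal F\}$. Put $\bar E=|V_a|^{-1}\sum_{i\in V_a}E_i$. On each coset, all entries of $\bar E^{|V_a|}$ are bounded below by a positive constant that depends only on $L_\zeta$ and the fixed parameters. The function $\mathbf 1\{e_a\in\mathcal F\}-g_a$ has stationary mean zero on each coset. Therefore
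$$
\varphi=\sum_{m\ge0}\bar E^m\big(\mathbf 1\{e_a\in\mathcal F\}-g_a\big)
$$
is bounded in terms of $L_\zeta$, and it depends only on the residuals in $\partial V_a$. It satisfies
$$
\mathbf 1\{e_a\in\mathcal F\}-g_a=\frac1{|V_a|}\sum_{i\in V_a}(\varphi-E_i\varphi).
$$
Apply (7) and average over $a$. Each $\eta_{t,j}$ occurs boundedly often and $\beta_t\ge\zeta$, so the total error is at most $C_\zeta\eta_t$. The terms $o(1)$ are w.h.p. at most $\zeta$. ∎

**Theorem 10 (Equilibrium below the threshold).** *Fix $\alpha<\beta_\star$ with $\alpha\le\beta_f$, and let $\tau>0$. If $w$ and $\gamma$ are sufficiently small constants, then the following holds w.h.p. For every run of mesh at most $w$ and every event $\mathcal E$ with $\mathbb P(\mathcal E)\ge e^{-\gamma N}$, we have $\delta_t\le\tau$ whenever $\beta_t\le\alpha$.*

*Proof.* In (6), the steps with $\beta_{t-1}<\zeta$ contribute at most $\zeta+w$ in total, apart from the terms $\gamma_t$. For the other steps with $\beta_t\le\alpha$, Lemma 9 gives
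$$
\delta_t\le\Big(1+\frac{\beta_t-\beta_{t-1}}{c_1}\Big)\delta_{t-1}+(\beta_t-\beta_{t-1})(w+C\zeta+C_\zeta\eta_{t-1})+\gamma_t.
$$
Iterating and using (8), we obtain
$$
\delta_t\le e^{\alpha/c_1}\big(\gamma+C(\zeta+w)+CC_\zeta\sqrt w\big).
$$
The constant $c_1$ does not depend on $\zeta$. Choose $\zeta$ first, and then $w$ and $\gamma$. ∎

## 5 Annealing Beyond the BPQM Threshold

We now follow the run past $\beta_\star$, keeping the reference measure fixed at an inverse temperature $\alpha$ just below it. Local equilibrium gives a lower bound on $K_t(\alpha)$. The entropy balance then turns this into a lower bound on $h_T$.

### 5.1 The entropy cost of local equilibrium

Consider one variable and its $D$ constraints. Draw coefficients $c$ uniformly from $(\mathbb F_q\setminus\{0\})^D$ and residuals $y$ from $\pi_\alpha^{\otimes D}$. On $\mathbb F_q^D$, let $H$ again count the coordinates in $\mathcal F$. Let $\kappa_\beta$ be the law on the line $\{y+xc:x\in\mathbb F_q\}$ proportional to $e^{\beta H}$. Define
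$$
I_\alpha(\beta)=\frac1D\,\mathbb E_{c,y}\Big[1-e^{-\mathrm{KL}(\kappa_\beta\|\kappa_\alpha)}\Big].\tag{13}
$$
This is a finite sum, and it is smooth in $(\alpha,\beta)$. It is positive for $\beta\ne\alpha$, because $H$ is nonconstant on the line $\{(x,\dots,x)\}$, which has positive probability.

**Lemma 11.** *If $0\le\alpha<\beta_t$, then*
$$
K_t(\alpha)\ge I_\alpha(\beta_t)-C\eta_t/\beta_t-o(1).
$$

*Proof.* Put $\beta=\beta_t$. Let $i$ be a variable with $D$ distinct constraints, and let $\kappa_\alpha,\kappa_\beta$ refer to the line through $e_{\partial i}$ determined by its coefficients. Define
$$
G_i(e)=\log\frac{\kappa_\beta(e_{\partial i})}{\kappa_\alpha(e_{\partial i})}-\mathrm{KL}(\kappa_\beta\|\kappa_\alpha).
$$
This function is bounded by a constant and depends only on $\partial i$. Summing along each line gives
$$
E_iG_i=0\quad\text{at inverse temperature }\beta,\qquad
\mu_\alpha(e^{G_i})=\mu_\alpha\big(e^{-\mathrm{KL}(\kappa_\beta\|\kappa_\alpha)}\big).
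$$
By (1) and the inequality $-\log x\ge1-x$,
$$
\mathrm{KL}\big((\nu_t)_{\partial i}\,\|\,\pi_\alpha^{\otimes D}\big)\ge\nu_t(G_i)+\mu_\alpha\big(1-e^{-\mathrm{KL}(\kappa_\beta\|\kappa_\alpha)}\big).
$$
Sum over these variables and divide by $kN=nD$. By (2), the left side is at most $K_t(\alpha)$. By (7), the terms $\nu_t(G_i)$ contribute at least $-C\eta_t/\beta_t$. By Lemma 1(1), the remaining terms contribute $I_\alpha(\beta)+o(1)$, uniformly in $\alpha$ and $\beta$. ∎

### 5.2 The satisfaction ratio

For $\beta_f>\beta_\star$, define
$$
\Delta(\beta_f)=\int_{\beta_\star}^{\beta_f}\frac{I_{\beta_\star}(\beta)}{(\beta-\beta_\star)^2}\,d\beta.\tag{14}
$$
The integrand is positive. It is also bounded, because $I_{\beta_\star}$ is smooth and has its minimum value $0$ at $\beta_\star$.

**Theorem 12 (Annealing versus DQI+BPQM).** *Fix a prime $q$, a nonempty proper subset $\mathcal F\subset\mathbb F_q$, degrees $3\le k<D$, and the constants $\beta_f,c_0$ of Definition 3. For every $\varepsilon>0$ there are $w,\gamma>0$, independent of $n$, such that the following holds w.h.p. over $B$. For every annealing run of mesh at most $w$, the final residual $e$ satisfies the statement below with probability at least $1-2e^{-\gamma N}$ over $v$ and the updates.*

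*(a) If $\beta_f\le\beta_\star$, then $|H(e)/N-s(\beta_f)|<\varepsilon$.*

*(b) If $\beta_f>\beta_\star$, then $H(e)/N>s_\star+\Delta(\beta_f)-\varepsilon$, where $\Delta(\beta_f)>0$.*

In particular, the theorem applies to the linear schedule with any number of sweeps $T\ge\beta_f/w$. This number may be constant or may grow arbitrarily fast with $n$.

*Proof.* We show that $h_T$ satisfies the stated strict inequalities for every conditioning event with $\mathbb P(\mathcal E)\ge e^{-\gamma N}$. This suffices. If a one-sided failure event had probability at least $e^{-\gamma N}$, conditioning on it would give a value of $h_T$ that violates the same inequality.

(a) Apply Theorem 10 with some $\alpha<\beta_f$. For the remaining steps, (6) gives $\delta_t-\delta_{t-1}\le\beta_t-\beta_{t-1}+\gamma_t$. Hence
$$
\delta_T\le\tau+(\beta_f-\alpha)+w+\gamma.
$$
This can be made smaller than $2\varepsilon^2$, and (4) finishes the proof.

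(b) Fix $0<\xi<\beta_\star/2$, and put $\alpha=\beta_\star-2\xi$. Write $K_t=K_t(\alpha)$. Assume $w\le\xi$, and let $t_0$ be the last index with $\beta_{t_0}\le\beta_\star-\xi$. Then
$$
0\le\beta_{t_0}-\alpha\le\xi,\qquad\beta_{t_0+1}\le\beta_\star,\qquad\beta_t-\alpha>\xi\quad\text{for }t>t_0.
$$

*The state at time $t_0$.* By Theorem 10, we have $\delta_{t_0}\le\xi^2$ when $w$ and $\gamma$ are small. Then (4) gives $|h_{t_0}-s(\beta_{t_0})|\le\xi$. Using (3) and the convexity of $\log z$, we get
$$
h_{t_0}\ge s_\star-2\xi,\qquad
K_{t_0}\le\delta_{t_0}+(\beta_{t_0}-\alpha)\big(h_{t_0}-s(\alpha)\big)\le3\xi^2.\tag{15}
$$

*The Clausius inequality.* Substitute (3) into (5). The terms involving $\log z$ cancel, and $\sigma_t\ge0$. For $t>t_0$, this leaves
$$
h_t-h_{t-1}\ge\frac{K_t-K_{t-1}-\gamma_t}{\beta_t-\alpha}.\tag{16}
$$
The increments of $K_t$ may have either sign. However, the weights $1/(\beta_t-\alpha)$ are nonincreasing. Summation by parts therefore gives a nonnegative coefficient to every $K_t$ with $t>t_0$:
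$$
h_T-h_{t_0}\ge\frac{K_T}{\beta_f-\alpha}-\frac{K_{t_0}+\gamma}{\xi}
+\sum_{t=t_0+1}^{T-1}K_t\int_{\beta_t}^{\beta_{t+1}}\frac{d\beta}{(\beta-\alpha)^2}.\tag{17}
$$

*Inserting the entropy cost.* Drop the nonnegative term containing $K_T$, and apply Lemma 11 to each term of the sum. Here $\beta_t\ge\beta_\star/2$, and the integral multiplying $K_t$ is at most $(\beta_{t+1}-\beta_t)/\xi^2$. By (8), the terms $\eta_t$ contribute an error of at most $C\sqrt w/\xi^2$. Replacing $I_\alpha(\beta_t)$ by $I_\alpha(\beta)$ inside the integrals costs at most $Cw/\xi^2$. Since $I_\alpha\ge0$ and $\beta_{t_0+1}\le\beta_\star$, equations (15) and (17) yield
$$
h_T\ge s_\star+\int_{\beta_\star}^{\beta_f}\frac{I_\alpha(\beta)}{(\beta-\alpha)^2}\,d\beta-5\xi-\frac\gamma\xi-\frac{C\sqrt w}{\xi^2}-o(1).
$$
By Fatou's lemma, the lower limit of the integral as $\xi\to0$ is at least $\Delta(\beta_f)$. Choosing $\xi$ first, and then $w$ and $\gamma$, gives $h_T>s_\star+\Delta(\beta_f)-\varepsilon$ w.h.p. ∎

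### 5.3 The size of the gap

Suppose $\beta_\star<\infty$, and draw $c,y$ as in Section 5.1 with $\alpha=\beta_\star$. Let
$$
Y=\max_{x\in\mathbb F_q}H(y+xc)-H(y)
$$
be the gain from optimizing one variable. For $q=2$, we have $Y=(D-2X)_+$ with $X\sim\mathrm{Bin}(D,s_\star)$.

**Corollary 13.** *For $\beta_f>\beta_\star$,*
$$
\Delta(\beta_f)\ge\frac1D\left(\frac{q-1}{q\log q}\,\mathbb EY-\frac{\Pr\{Y>0\}}{\beta_f-\beta_\star}\right).\tag{18}
$$

*Proof.* Lines on which $H$ is constant contribute nothing, so fix any other line. Put $R(\beta)=\mathrm{KL}(\kappa_\beta\|\kappa_{\beta_\star})$ and $m(\beta)=\kappa_\beta(H)$. Then $m$ is strictly increasing and $R'=(\beta-\beta_\star)m'$. Integration by parts gives
$$
\int_{\beta_\star}^\infty\frac{1-e^{-R(\beta)}}{(\beta-\beta_\star)^2}\,d\beta=\int_{\beta_\star}^\infty e^{-R(\beta)}m'(\beta)\,d\beta.
$$
As a function of $m$, the quantity $R$ is convex. It increases from $0$ to $-\log p$, where $p\ge1/q$ is the mass that $\kappa_{\beta_\star}$ gives to the maximizers of $H$. Bounding $R$ by its chord shows that the last integral is at least
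$$
\big(m(\infty)-m(\beta_\star)\big)\int_0^1q^{-x}\,dx=\frac{q-1}{q\log q}\big(m(\infty)-m(\beta_\star)\big).
$$
The part of the first integral beyond $\beta_f$ is at most $(1-p)/(\beta_f-\beta_\star)$.

Given the line, $y$ has law $\kappa_{\beta_\star}$. Hence $m(\infty)-m(\beta_\star)$ averages to $\mathbb EY$, and $1-p$ averages to $\Pr\{Y>0\}$. ∎

**Corollary 14.** *If $r<q^{1-k/D}$, and in particular if $r=1$, then $\beta_\star<\infty$. For $q=2$, fixed $k\ge3$ and fixed $\beta_f>0$,*
$$
\liminf_{D\to\infty}\frac{\Delta(\beta_f)}{s_\star-\frac12}\ge\frac{\mathbb E(Z-a_k)_+}{a_k\log2}>0,
$$
*where $Z$ is a standard Gaussian and $a_k=\sqrt{2k\log2}$.*

*Proof.* Consider an unconditioned run that ends at a finite $\beta\in(0,\beta_\star]$. The coset of the residual modulo the column space of $B$ is uniform and never changes. The final residual therefore has entropy at least $(N-n)\log q$. Since $\delta_T\ge0$, its entropy is at most $N(\log z(\beta)-\beta h_T)$. By Theorem 12(a), $h_T$ can be made arbitrarily close to $s(\beta)$. Thus the entropy of $\pi_\beta$ satisfies
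$$
\log z(\beta)-\beta s(\beta)\ge(1-k/D)\log q.\tag{19}
$$
The left side tends to $\log r$ as $\beta\to\infty$, which proves the first claim.

For $q=2$, inequality (19) and Pinsker's inequality give $s_\star-\frac12\le a_k/(2\sqrt D)$. In particular, $\beta_\star\to0$. The mean $\mathbb E(D-2X)_+$ decreases in $s_\star$, so the central limit theorem gives
$$
\liminf_{D\to\infty}\mathbb EY/\sqrt D\ge\mathbb E(Z-a_k)_+.
$$
The second term in (18) contributes only $O(1/D)$. Dividing (18) by $a_k/(2\sqrt D)$ proves the second claim. ∎

## Appendix A. Small Subgraphs of the Random Ensembles

*Proof of Lemma 1.* Gallager's ensemble consists of $k$ independent uniform matchings, each with $N$ sockets on either side. In both ensembles, any prescribed $m\le N/2$ pairs of sockets are therefore all matched with probability at most $(C/n)^m$.

It follows that the expected number of cycles of each fixed length is bounded. Hence all but $o(n)$ neighbourhoods of a fixed radius are trees. Disjoint neighbourhoods have independent coefficients, and each neighbourhood meets boundedly many others. Chebyshev's inequality proves part 1.

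For part 2, assume $\theta\le1$ and put $m=\lceil(1+\theta/2)U\rceil\le2U$. For $U/n$ small, the expected number of sets of $U$ vertices that span at least $m$ edges is at most
$$
\binom{n+N}{U}2^{DU}m!\,(C/n)^m\le\big(C'(U/n)^{\theta/2}\big)^U.
$$
Choose $\rho(\theta)$ so small that the base is at most $\frac12$ for $U\le\rho(\theta)n$. The sum over these $U$ then tends to zero by dominated convergence.

Thus, w.h.p., every connected subgraph with $U'\le\rho(\theta)n$ vertices becomes a tree after at most $\theta U'/2+1$ deletions. If $U'\ge2/\theta$, this is at most $\theta U'$. A smaller component needs deletions only if it contains a cycle of length less than $2/\theta$. Such components need $o(n)$ deletions in total. ∎

## Appendix B. Discussion of the Numerical Comparison

The table evaluates (18) for three max-3-XORSAT ensembles, with the bounds rounded down. The values of $s_\star$ and the observed gaps are taken from [1, Appendix D]. Since $s_\star$ is a numerical estimate, the entries are illustrations and not certified bounds.

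| $(k,D)$ | $s_\star$ | $\beta_\star$ | Bound at $\beta_f=5$ | Bound as $\beta_f\to\infty$ | Observed gap |
|---|---|---|---|---|---|
| $(3,7)$ | 0.8371 | 1.64 | 0.0013 | 0.0020 | 0.0121 |
| $(3,9)$ | 0.7984 | 1.38 | 0.0015 | 0.0021 | 0.0125 |
| $(3,11)$ | 0.7703 | 1.21 | 0.0016 | 0.0021 | 0.0129 |

**Entries where annealing is ahead.** Theorem 12(b) shows that a positive gap survives as $n\to\infty$. Our bound is smaller than the observed gaps. It uses the equilibrium of only one variable at a time, and inequality (2) does not exploit the randomness of the graph. Any stronger lower bound on $K_t(\alpha)$ can be inserted into (17) without changing the rest of the proof.

**Entries where DQI+BPQM is ahead.** The nonbinary tables of [1] also contain negative gaps. By Theorem 12, a negative gap persists for large instances and slow cooling only if the schedule stops before $\beta_\star$. This always happens when $s_\star=1$, since a schedule that ends at a finite $\beta_f$ then reaches $s(\beta_f)<1$. When $s_\star<1$, sufficiently slow cooling to any fixed $\beta_f>\beta_\star$ puts annealing ahead on large instances.
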